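\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\code}{\mathsf{code}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}

\title{Properly Learning Sums of Independent Integer Random Variables\\
Requires Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
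A sum of independent random variables with values in $\{0,\dots,k-1\}$ can be learned to total variation error $\eps$ in time $\widetilde O(k^3/\eps^2)$. If the hypothesis must itself be such a sum, the fastest known algorithm for any fixed $k\ge3$ takes time $(1/\eps)^{O(\log(1/\eps))}$. We show that this is essentially optimal once $k$ exceeds an absolute constant. Under the randomized Exponential Time Hypothesis, proper learning takes time $(1/\eps)^{\widetilde\Omega(\log(1/\eps))}$, even if the learner knows the distribution exactly and may use any number of summands. The same bound holds for testing membership in the class.

The proof encodes a matching problem of size $n$ in the roots of a generating function. We arrange the roots in $O(\sqrt n)$ tight clumps, so that $O(\sqrt n)$ power sums determine the first two moments of each clump. These moments are enough to extract a matching from any accurate proper hypothesis.
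\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{$k$-SIIRV of order $n$} is the distribution of a sum
\[
X=X_1+\dots+X_n
\]
of independent integer random variables, each with an arbitrary distribution on $\{0,\dots,k-1\}$. Let $\calS_{n,k}$ be the set of these distributions. A learner is given $n$, $\eps$ and samples from an unknown $P\in\calS_{n,k}$. With probability at least $2/3$ it must output a distribution $Q$ with $\TV(P,Q)\le\eps$. The learner is \emph{proper} if $Q$ is a $k$-SIIRV, described by listing its summands, with rational probabilities and with multiplicities in binary.

Without the properness requirement the problem is well understood. Diakonikolas, Kane and Stewart \cite{DKS16a}, improving on \cite{DDOST13}, solved it with $\widetilde O(k/\eps^2)$ samples in time $\widetilde O(k^3/\eps^2)$. They also constructed, for $\eps\le1/k$, a proper $\eps$-cover of $\calS_{n,k}$ of size $n\,(1/\eps)^{O(k\log(1/\eps))}$ \cite[Theorem 1.4]{DKS16a}. Hypothesis selection over this cover gives a proper learner with running time
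\begin{equation}\label{eq:upper}
\poly(n)\cdot(1/\eps)^{O(k\log(1/\eps))}.
\end{equation}
The size of the cover is optimal, but a learner need not search a cover. For $k=2$, the same authors gave a proper learner that runs in time $(1/\eps)^{O(\log\log(1/\eps))}$, and they asked for faster proper learners for general SIIRVs \cite{DKS16b}. To our knowledge, for $k\ge 3$ the dependence on $\eps$ in \eqref{eq:upper} has not been improved, and no superpolynomial lower bound was known for any fixed $k$.

We answer this question negatively. The \emph{randomized Exponential Time Hypothesis} (ETH) states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3SAT on $v$ variables in time $O(2^{c_0v})$.

\begin{theorem}\label{thm:main}
Assume randomized ETH. There is an absolute constant $k_0$ such that for every fixed $k\ge k_0$ there is $c>0$ for which no algorithm properly learns $\calS_{n,k}$, for all $n$ and all small $\eps$, in time
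\[
\poly(n)\cdot(1/\eps)^{\,c\log(1/\eps)/(\log\log(1/\eps))^2}.
\]
This holds even if the algorithm is given the exact probability mass function of $P$ and may output a $k$-SIIRV of any order. The same lower bound holds for distinguishing $P\in\calS_{n,k}$ from $\TV(P,\calS_{n,k})\ge\eps$.
\end{theorem}

\noindent Thus the exponent in \eqref{eq:upper} is optimal for these $k$ up to a factor $O((\log\log(1/\eps))^2)$. We have not tried to make $k_0$ small; the proof gives $k_0=2^{24}+1$. Theorem~\ref{thm:main} follows from an unconditional reduction from three-dimensional matching (3DM).

\begin{theorem}\label{thm:reduction}
Fix $k\ge k_0$. There is a deterministic polynomial-time algorithm that takes a 3DM instance with $n$ triples, $n$ sufficiently large, and either correctly reports that it has no perfect matching, or outputs a rational distribution $P$ on $\{0,\dots,n(k-1)\}$ and a number $\eps=2^{-\Theta(\sqrt n\log n)}$ with the following properties.
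\begin{enumerate}
\item If the instance has a perfect matching, then $P\in\calS_{n,k}$.
\item If it has none, then $\TV(P,Q)>\eps$ for every $k$-SIIRV $Q$ of every order.
\end{enumerate}
\end{theorem}

\subsection{Technical overview}

\paragraph{Learning as factoring.}
A distribution is a $k$-SIIRV exactly when its generating function is a product of polynomials of degree less than $k$ with nonnegative coefficients. Our generating function is a product of explicit polynomials, one for each of $8n$ \emph{items}. Some of these polynomials have negative coefficients. Each item carries a vector, and a group of eight items, one of each kind, has a nonnegative product whenever its vectors sum to zero. A perfect matching yields a partition into such groups. The overall product does not depend on the partition, so we can write down $P$ without knowing the matching.

\paragraph{Clumps.}
The difficulty is that a hypothesis need not use our factors. At accuracy $2^{-\widetilde O(\sqrt n)}$ we can control only about $\sqrt n$ power sums of its roots, and there are $\Theta(n)$ roots. We therefore give each item one of $O(\sqrt n)$ \emph{addresses}. Items with the same address have nearly the same roots, and an item's vector is recorded in a tiny displacement within its clump. A polynomial of degree $O(\sqrt n)$ can isolate one clump from all the others. In this way the power sums determine the size, mean and covariance of the vectors at each address (Section~\ref{sec:powersum}).

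\paragraph{Storing an instance in few clumps.}
A hypothesis then gives zero-sum groups of \emph{real} vectors, which agree with the items only in these $O(\sqrt n)$ statistics. The covariances force the hypothesis to respect every affine relation that holds at an address, and we use such relations to make its vectors nearly integral. Each mean has about $\sqrt n$ digits in a base of size $\poly(n)$, so it enforces about $\sqrt n$ integer equations at once. Together these equations describe an arbitrary 3DM instance (Section~\ref{sec:items}).

\paragraph{Keeping the roots real.}
Arguments based on covariances fail for complex displacements, whose squares can cancel. We must therefore show that the relevant roots of the hypothesis are real. We arrange that every intended summand is close to one fixed polynomial $q_\star(w)+\zeta_0w^{7}$, where $q_\star$ has eight simple real zeros and $\zeta_0$ is an auxiliary variable. Nonnegativity makes powers of this polynomial rigid. Any approximate factorization has exactly $n$ factors close to it, and its other factors have very little effect on high power sums (Section~\ref{sec:rigid}).

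\paragraph{Many variables from one.}
The construction so far uses a main variable $w$ and nine auxiliary variables, the latter only up to degree three. We replace them by powers of a single variable $z$. The auxiliary variables get very small coefficients, and their monomials of degree at most three land in distinct residue classes (Section~\ref{sec:univariate}). Algorithm~\ref{alg:reduce} lists the steps.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{Reduce}(3DM instance with $n$ triples)}\label{alg:reduce}
Build the $8n$ items of Lemma~\ref{lem:items}.\;
For each item $o$, form the multivariate polynomial $G_o$ in \eqref{eq:G}.\;
Convert each $G_o$ to the univariate polynomial $g_o$ in \eqref{eq:g}, and set $f\gets\prod_o g_o$.\;
\lIf{$f$ has a negative coefficient}{\Return ``no perfect matching''}
\Return the distribution $P$ with generating function $f(\tau z)/f(\tau)$, and $\eps$, where $\tau$ and $\eps$ are given by \eqref{eq:params2}.\;
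\end{algorithm}

\subsection{Related work}

\paragraph{Learning and testing sums of independent variables.}
Daskalakis, Diakonikolas and Servedio \cite{DDS12} initiated this subject for $k=2$, with a polynomial-time improper learner and a quasi-polynomial-time proper one. Later work treated general $k$ \cite{DDOST13,DKS16a}, sparse supports \cite{DLS18} and unbounded supports \cite{KSZ22}. Canonne, Diakonikolas and Stewart \cite{CDS18} gave a sample-efficient tester for $\calS_{n,k}$ whose running time is quasi-polynomial in $1/\eps$. Theorem~\ref{thm:main} shows that this too is necessary. The lower bound on cover size in \cite[Theorem 1.5]{DKS16a} does not imply computational hardness. It holds already for $k=2$, where the algorithm of \cite{DKS16b} is faster than enumeration.

\paragraph{Hardness results.}
Bausch and Cubitt \cite{BC16} proved that it is NP-hard to decide whether a finite distribution is that of a sum of two nontrivial independent variables. Their summands have unbounded range. In our setting the range is constant, and NP-hardness at exponentially small $\eps$ would be compatible with a $\poly(1/\eps)$-time learner. Reductions of size $2^{\widetilde O(\sqrt n)}$ are a standard route from ETH to quasi-polynomial lower bounds \cite{AIM14,BKW15,MR17}; unlike these works, we use no PCP. Our items adapt the ``actual'' and ``dummy'' copies in the reduction from 3DM to 4-Partition \cite{GJ79}. Packing many equations into the digits of one is classical, and is used to prove ETH lower bounds for integer programs with few constraints \cite{KPW20}.

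\paragraph{Power sums of clustered points.}
Recovering points from their power sums goes back to Prony, and nearly colliding points are studied in super-resolution \cite{BGY21}. Chen, Dou, Goel, Klivans and Meka \cite{CDGKM23} showed that a few power sums detect the total weight of a tight clump that is separated from the other points. Section~\ref{sec:powersum} uses the same principle for the first two moments of a clump, with a self-contained proof.

\section{Technical Preliminaries}

\paragraph{Notation.}
Throughout, $r=h=8$ and $K=\lceil\sqrt n\rceil$. We use polynomials and formal power series in $w$ and $\zeta=(\zeta_0,\dots,\zeta_h)$, or in a single variable $z$. The coefficient of a monomial $\mu$ in $u$ is $[\mu]u$, and $\norm u_1$ is the sum of the absolute values of the coefficients. An error term $O(\beta)$ in a polynomial identity is measured in $\norm\cdot_1$. The \emph{$\zeta$-degree} of $w^j\zeta^\alpha$ is $|\alpha|$, and $u^{\le3}$ is the part of $u$ of $\zeta$-degree at most three. Logarithms of series with constant term $1$ are formal.

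\subsection{Generating functions}

\begin{fact}\label{fact:dom}
If $u_1,\dots,u_N$ have nonnegative coefficients and constant term $1$, then $\sum_i[\mu]u_i\le[\mu]\prod_iu_i$ for every nonconstant monomial $\mu$.
\end{fact}

\begin{fact}\label{fact:log}
Give each variable a positive weight and each monomial the product of the weights of its variables. The weighted $\ell_1$ norm $\norm\cdot$ on coefficients is submultiplicative. If $u,v$ have constant term $1$ and $\norm{u-1},\norm{v-1}\le1/2$, then $\norm{\log u-\log v}\le2\norm{u-v}$.
\end{fact}

\noindent The first fact follows by expanding the product. The last claim of the second follows from the series for the logarithm and the bound $\norm{(u-1)^j-(v-1)^j}\le j2^{1-j}\norm{u-v}$. We also need a form of Hensel lifting.

\begin{lemma}\label{lem:split}
Let $x_1,\dots,x_r$ be real with $|x_a-a|\le1/4$, and let
\[
\Gamma=\prod_{a=1}^r(1+x_aw)+\sum_{1\le|\alpha|\le3}\zeta^\alpha t_\alpha(w),
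\]
where the $t_\alpha$ are real polynomials of degree less than $r$. There are real polynomials $c_a(\zeta)$ of degree at most three, with $c_a(0)=1$ and $\norm{c_a}_1=O(\norm\Gamma_1^3)$, such that
\[
\Gamma=\Bigl(\prod_{a=1}^r\bigl(x_aw+c_a(\zeta)\bigr)\Bigr)^{\le3}.
\]
They involve only variables that occur in $\Gamma$, and they are rational if the $x_a$ and $t_\alpha$ are.
\end{lemma}

\begin{proof}
Let $\ell_a=\prod_{b\ne a}(1+x_bw)$. At $w=-1/x_a$ the value of $\ell_a$ is bounded away from zero and every other $\ell_b$ vanishes. So each polynomial $t$ of degree less than $r$ is a unique linear combination of the $\ell_a$, with coefficients $O(\norm t_1)$. For $\alpha\neq0$, the coefficient of $\zeta^\alpha$ in $\prod_a(x_aw+c_a)$ is $\sum_a([\zeta^\alpha]c_a)\,\ell_a$ plus a polynomial in $w$ of degree at most $r-2$ that depends only on lower-order coefficients of the $c_a$. We can therefore solve for $[\zeta^\alpha]c_a$ by induction on $|\alpha|$, and the solution is $O(\norm\Gamma_1^{|\alpha|})$.
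\end{proof}

\subsection{Three-dimensional matching}

A \emph{3DM instance} consists of disjoint sets $U_1,U_2,U_3$ of equal size and a set $T\subseteq U_1\times U_2\times U_3$ of $n$ triples, such that every element lies in some triple. A \emph{perfect matching} is a subset of $T$ that covers every element exactly once. The following is standard; see Appendix~\ref{app:3dm}.

\begin{lemma}\label{lem:3dm}
Under randomized ETH, there is $c_1>0$ such that no bounded-error randomized algorithm decides in time $O(2^{c_1n})$ whether a 3DM instance has a perfect matching.
\end{lemma}

\section{First Attempt: Resolving Every Root}

This section is motivation only, and nothing later depends on it.

Nonnegativity of coefficients can express numerical constraints. For $a,a',b>0$ and large $c$, the quartic
\[
(1+az)(1+a'z)(1-bz+cz^2)
\]
has nonnegative coefficients if and only if $a+a'\ge b$. Take $n$ factors of each of the three kinds, with $\sum a+\sum a'=\sum b$. If we arrange them into $n$ nonnegative quartics of this form, then every inequality must be tight. Finding such an arrangement is numerical three-dimensional matching, which is NP-hard \cite{GJ79}.

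To turn this into a reduction, one would choose $\eps$ so small that the hypothesis has to reproduce every root. For $\Theta(n)$ distinct roots this calls for $\Theta(n)$ power sums, and hence $\eps\le2^{-\Omega(n)}$. But dynamic programming over subsets solves the matching problem in time $2^{O(n)}\le\poly(1/\eps)$. So this approach cannot rule out a polynomial-time learner. We need an instance with many more than $\log(1/\eps)$ factors, together with a way to decode hypotheses whose roots differ from ours.

\section{Hardness at Accuracy \texorpdfstring{$2^{-O(\sqrt n\log n)}$}{exp(-O(sqrt(n) log n))}}

We begin with the combinatorial problem that our generating function will encode.

\begin{definition}
An \emph{item system} has $r$ \emph{slots}, numbered $1,\dots,r$. Each slot contains $n$ items and has its own set of at most $2K$ \emph{addresses}. Each item $o$ has an address in its slot and a vector $y_o\in\Z^h$. Every address is used by some item, and $\sum_oy_o=0$.

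A \emph{grouping} is a partition of the items into $n$ groups, such that each group has one item from every slot and its vectors sum to zero.

A \emph{$\gamma$-pseudo-grouping} specifies, for each $i\in[n]$ and $a\in[r]$, an address $A_{i,a}$ in slot $a$ and a vector $\tilde y_{i,a}\in\R^h$, such that:
\begin{enumerate}
\item[(i)] $\norm{\sum_a\tilde y_{i,a}}_\infty\le\gamma$ for every $i$;
\item[(ii)] for every address $A$ and every monomial $\mu$ of degree at most two in $h$ variables,
\[
\Bigl|\sum_{(i,a):A_{i,a}=A}\mu(\tilde y_{i,a})-\sum_{o\text{ at }A}\mu(y_o)\Bigr|\le\gamma.
\]
\end{enumerate}
\end{definition}

\noindent Section~\ref{sec:items} proves the following lemma. Put $Y=(K+1)^{6(K+1)}=n^{O(K)}$.

\begin{lemma}\label{lem:items}
From a 3DM instance with $n$ triples, $n$ sufficiently large, one can compute in polynomial time an item system with $\norm{y_o}_\infty\le Y$ for all $o$ and with the following properties. If the instance has a perfect matching, then the system has a grouping. If the system has a $Y^{-8}$-pseudo-grouping, then the instance has a perfect matching.
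\end{lemma}

Fix this item system, and define
\begin{equation}\label{eq:params1}
\rho=n^{-C_1},\qquad m_0=C_2K,\qquad m=m_0+48K,\qquad\delta=n^{-m_0}.
\end{equation}
The integer constant $C_1$ is chosen in Lemma~\ref{lem:rigid}, and $C_2$ is chosen after it in Lemma~\ref{lem:decode}. We always assume that $n$ is large in terms of $k$, $C_1$ and $C_2$. In particular $\delta\le\rho$ and $4r\le m\le n$.

\subsection{Polynomials for the items}

Let
\[
q_\star(w)=\prod_{a=1}^r(1+aw),\qquad\Gamma_\star=q_\star(w)+\zeta_0w^{r-1}.
\]
Lemma~\ref{lem:split} gives fixed rational polynomials $c^\star_a(\zeta_0)$ with $\Gamma_\star=(\prod_a(aw+c_a^\star))^{\le3}$. Put
\[
H(w,\zeta_0)=\sum_{a}\prod_{b\ne a}(bw+c^\star_b),\qquad\Lambda=\norm H_1+1,\qquad S(\zeta)=\sum_\alpha\Lambda^{|\alpha|}\zeta^\alpha,
\]
where the last sum runs over all monomials of degree one, two or three \emph{except} $\zeta_1,\dots,\zeta_h$. None of these objects depends on $n$. Let $\sigma_1=1$, $\sigma_2=-1$, and $\sigma_a=0$ for $a\ge3$.

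Assign to the addresses of slot $a$ distinct \emph{nodes} from $\{a+j\Delta:0\le j<2K\}$, where $\Delta=\rho^2/(2K)$. There are at most $16K$ nodes. They lie in $[1,r+1]$ and are at least $\Delta$ apart. For an item $o$ in slot $a$ whose address has node $x_o$, define
\begin{equation}\label{eq:G}
G_o=x_ow+c_o(\zeta),\qquad
c_o(\zeta)=c^\star_a(\zeta_0)+\rho S(\zeta)+\sum_{l=1}^h\Bigl(\rho^2\sigma_a+\rho^3\frac{y_{o,l}}{Y}\Bigr)\zeta_l.
\end{equation}
Let $F=\prod_oG_o$.

\begin{definition}
A real polynomial $\Gamma(w,\zeta)$ is \emph{admissible} if it has nonnegative coefficients and constant term $1$, and has the form $q(w)+\sum_{1\le|\alpha|\le3}\zeta^\alpha t_\alpha(w)$ with $\deg q\le r$ and $\deg t_\alpha\le r-1$. An \emph{approximate factorization} is a finite list $\Gamma_1,\dots,\Gamma_{n'}$ of admissible polynomials, of any length, such that
\begin{equation}\label{eq:approx}
\Bigl|[w^j\zeta^\alpha]\Bigl(\sum_i\log\Gamma_i-\log F\Bigr)\Bigr|\le\delta\qquad\text{for all }j\le m,\ |\alpha|\le3.
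\end{equation}
\end{definition}

\begin{lemma}\label{lem:positive}
Choose one item $o_a$ from each slot $a$, and let $\Gamma=(\prod_aG_{o_a})^{\le3}$. Then $\Gamma=\Gamma_\star+O(\rho)$. If $\sum_ay_{o_a}=0$, then $\Gamma$ is admissible.
\end{lemma}

\begin{proof}
Write $x_a=x_{o_a}$. Since $G_{o_a}=aw+c_a^\star+\rho S+O(\rho^2)$, we have
\begin{equation}\label{eq:expand}
\Gamma=\Gamma_\star+\rho\,(SH)^{\le3}+O(\rho^2),
\end{equation}
with an absolute implied constant. This proves the first claim. The constant term and the degree bounds are clear from \eqref{eq:G}, and $\Gamma(w,0)=\prod_a(1+x_aw)$ has positive coefficients. It remains to check the sign of $[w^j\zeta^\alpha]\Gamma$ for $\alpha\ne0$ and $j\le r-1$.

Suppose that $\zeta^\alpha$ occurs in $S$. As $[w^j]H(w,0)\ge1$,
\[
[w^j\zeta^\alpha](SH)\ge\Lambda^{|\alpha|}-\Lambda^{|\alpha|-1}\norm H_1\ge1.
\]
By \eqref{eq:expand}, the coefficient in $\Gamma$ is at least $\rho-O(\rho^2)>0$.

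Otherwise $\zeta^\alpha=\zeta_l$ for some $l\ge1$. The coefficient of $\zeta_l$ in $\Gamma$ is the polynomial
\[
\sum_a\Bigl(\rho^2\sigma_a+\rho^3\frac{y_{o_a,l}}Y\Bigr)\prod_{b\ne a}(1+x_bw)
=\rho^2(x_2-x_1)\,w\prod_{b\ge3}(1+x_bw)+O(\rho^3).
\]
The left side shows that its constant term is exactly zero. The right side shows that its coefficients of $w,\dots,w^{r-1}$ are positive.
\end{proof}

\subsection{Rigidity of approximate factorizations}\label{sec:rigid}

The first step in decoding uses only a constant number of the conditions \eqref{eq:approx}.

\begin{lemma}\label{lem:rigid}
The following holds if $C_1$ is a sufficiently large absolute constant. Let $\Gamma_1,\dots,\Gamma_{n'}$ be an approximate factorization, and let $q_i=\Gamma_i(w,0)$. Then $\sum_i\norm{\Gamma_i-1}_1\le n^{O(1)}$. Moreover, there is a set $I$ of exactly $n$ indices such that
\[
\norm{q_i-q_\star}_1\le\frac1n\quad(i\in I),\qquad\qquad\sum_{i\notin I}\norm{q_i-1}_1\le\frac1{2n^r}.
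\]
\end{lemma}

\begin{proof}
In this proof we discard all monomials of $w$-degree above $4r$ or $\zeta$-degree above three. Then $\log$, $\exp$ and inversion are fixed polynomial maps on a space of constant dimension. On inputs of norm $n^{O(1)}$ they have values of norm $n^{O(1)}$ and are $n^{O(1)}$-Lipschitz. Write $u\approx v$ if $\norm{u-v}_1\le n^{O(1)}\rho^{\Omega(1)}$. All the constants in this notation are absolute. In particular they do not depend on $C_1$ or $n'$.

Partition the items arbitrarily into $n$ sets with one item from each slot. The first claim of Lemma~\ref{lem:positive} gives $\log F\approx n\log\Gamma_\star$. By \eqref{eq:approx} and exponentiation,
\begin{equation}\label{eq:star}
\sum_i\log\Gamma_i\approx n\log\Gamma_\star,\qquad\prod_i\Gamma_i\approx\Gamma_\star^n.
\end{equation}
The truncation of $\Gamma_\star^n$ has norm $n^{O(1)}$, so Fact~\ref{fact:dom} gives $\sum_i\norm{\Gamma_i-1}_1\le n^{O(1)}$.

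\emph{Removing unwanted monomials.} Set $\zeta_1=\dots=\zeta_h=0$, and write
\[
\Gamma_i=q_i+t_i\zeta_0w^{r-1}+E_i,\qquad t_i=[w^{r-1}\zeta_0]\Gamma_i\ge0.
\]
By admissibility, every monomial $w^j\zeta_0^l$ of $E_i$ has $j<l(r-1)$. No such monomial occurs in $\Gamma_\star^n$. Hence $\sum_i\norm{E_i}_1\approx0$ by Fact~\ref{fact:dom}, and we may delete the $E_i$ from the first relation in \eqref{eq:star}. For $l\geq 1$, the coefficient of $\zeta_0^l$ in $\log(q+t\zeta_0w^{r-1})$ is $(-1)^{l-1}t^lw^{l(r-1)}q^{-l}/l$. Comparing coefficients, we get $\sum_i\log q_i\approx n\log q_\star$ and
\begin{equation}\label{eq:tmoments}
\sum_it_i^l\approx n\quad(l=1,2,3),\qquad\quad
\sum_it_i^lq_i^{-l}\approx nq_\star^{-l}\pmod{w^{2r+1}}\quad(l=1,2).
\end{equation}

\emph{Counting the main factors.} By \eqref{eq:tmoments}, $\sum_it_i(t_i-1)^2\approx0$, and every term is nonnegative. Let $I=\{i:t_i\ge1/2\}$. Then $\sum_{i\notin I}t_i\approx0$, and $t_i\approx1$ for $i\in I$. Also $|I|\le2\sum_it_i\le n^{O(1)}$. It follows that $|I|\approx\sum_it_i\approx n$, so $|I|=n$ when $C_1$ is large.

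\emph{Identifying the main factors.} Now \eqref{eq:tmoments} gives $\sum_{i\in I}q_i^{-l}\approx nq_\star^{-l}$ modulo $w^{2r+1}$ for $l=1,2$. Therefore
\[
\sum_{i\in I}\bigl(q_i^{-1}-q_\star^{-1}\bigr)^2\approx0\pmod{w^{2r+1}}.
\]
Let $d_{i,j}=[w^j](q_i^{-1}-q_\star^{-1})$. These are real numbers of size $n^{O(1)}$, and $d_{i,0}=0$. For $j\le r$, the coefficient of $w^{2j}$ in the last display is
\[
\sum_{i\in I}\Bigl(d_{i,j}^2+2\sum_{j'<j}d_{i,j'}\,d_{i,2j-j'}\Bigr)\approx0.
\]
An induction with $r$ steps gives $d_{i,j}\approx0$ for all $i\in I$ and $j\le r$. Multiplying $q_i^{-1}-q_\star^{-1}$ by $q_iq_\star$ modulo $w^{r+1}$, we obtain $q_i\approx q_\star$.

\emph{The other factors.} We now have $\sum_{i\notin I}\log q_i\approx0$, so $\prod_{i\notin I}q_i\approx1$. By Fact~\ref{fact:dom}, $\sum_{i\notin I}\norm{q_i-1}_1\approx0$. Taking $C_1$ large gives the stated bounds.
\end{proof}

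\subsection{Reading the clumps from power sums}\label{sec:powersum}

\begin{lemma}\label{lem:decode}
If $C_2$ is a sufficiently large absolute constant and an approximate factorization exists, then the item system has a $Y^{-8}$-pseudo-grouping.
\end{lemma}

\begin{proof}
In this proof we discard all monomials of $\zeta$-degree above two. Implied constants may depend on $C_1$ but not on $C_2$. Factors such as $(r+1)^m$ do depend on $C_2$, but they are at most $n^K$ for large $n$.

Take $I$ from Lemma~\ref{lem:rigid}, and renumber so that $I=[n]$. For $i\in I$ and $a\in[r]$, the polynomial $q_i$ changes sign between $-1/(a-\frac14)$ and $-1/(a+\frac14)$, because $q_\star$ does. So $q_i=\prod_a(1+x_{i,a}w)$ with $x_{i,a}$ real and $|x_{i,a}-a|\le1/4$. Lemma~\ref{lem:split} gives
\[
\Gamma_i=\prod_a\bigl(x_{i,a}w+c_{i,a}(\zeta)\bigr),\qquad\norm{c_{i,a}}_1\le n^{O(1)}.
\]
In analogy with \eqref{eq:G}, define $\tilde y_{i,a}\in\R^h$ by
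\begin{equation}\label{eq:ytilde}
[\zeta_l]c_{i,a}=\rho^2\sigma_a+\rho^3\,\tilde y_{i,a,l}/Y\qquad(l=1,\dots,h).
\end{equation}

\emph{Step 1: the vectors nearly sum to zero.} Fix $l\ge1$. We have $[w^0\zeta_l]\log F=0$, because $\sum_a\sigma_a=0$ and $\sum_oy_o=0$. For every $i\le n'$ we have $[w^0\zeta_l]\log\Gamma_i=[w^0\zeta_l]\Gamma_i\ge0$. By \eqref{eq:approx}, each of these numbers is at most $\delta$. For $i\in I$ it equals $\sum_a[\zeta_l]c_{i,a}$. Hence
\begin{equation}\label{eq:zerosum}
\Bigl\|\sum_a\tilde y_{i,a}\Bigr\|_\infty\le Y\rho^{-3}\delta.
\end{equation}

\emph{Step 2: the high power sums agree.} On the complex disc $|w|\le n$ we have $\sum_{i\notin I}|q_i(w)-1|\le1/2$. Let $t_{i,\alpha}(w)$ be the coefficient of $\zeta^\alpha$ in $\Gamma_i$. The coefficient of $\zeta^\alpha$ in $\log\Gamma_i$ is $\log q_i$ if $\alpha=0$. For $1\le|\alpha|\le2$, it is a fixed linear combination of terms $t_{i,\alpha}/q_i$ and $t_{i,\beta}t_{i,\beta'}/q_i^2$ with $|\beta|=|\beta'|=1$. By Lemma~\ref{lem:rigid}, its sum over $i\notin I$ is analytic on the disc and bounded there by $n^{O(1)}$. By Cauchy's estimate, the indices outside $I$ contribute at most $n^{O(1)-j}$ to the coefficient of $w^j\zeta^\alpha$ in \eqref{eq:approx}.

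Define the series $X_{i,a}=x_{i,a}/c_{i,a}(\zeta)$ and $X_o=x_o/c_o(\zeta)$. For $j\ge1$, the coefficient of $w^j$ in $\log(xw+c(\zeta))$ is $(-1)^{j-1}(x/c(\zeta))^j/j$. Since $\delta=n^{-m_0}$, we conclude that
\begin{equation}\label{eq:powersums}
\Bigl\|\sum_{i\in I,\,a}X_{i,a}^j-\sum_oX_o^j\Bigr\|_1\le n^{O(1)}\delta\qquad(m_0\le j\le m).
\end{equation}

\emph{Step 3: each $x_{i,a}$ is close to a node.} Let $p(x)=x^{m_0}\prod_\xi(x-\xi)^2$, where $\xi$ runs over the nodes. Its monomials have degrees in $[m_0,m]$, and $\norm p_1\le n^{O(K)}$. It vanishes at every $x_o$. Setting $\zeta=0$ in \eqref{eq:powersums} therefore gives
\[
\sum_{i\in I,\,a}p(x_{i,a})\le n^{O(K)}\delta.
\]
Every term is nonnegative. Let $\xi_{i,a}$ be the node nearest to $x_{i,a}$. The other nodes are at distance at least $\Delta/2$ from $x_{i,a}$, so $p(x_{i,a})\ge(3/4)^{m_0}(\Delta/2)^{32K}(x_{i,a}-\xi_{i,a})^2$. Hence
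\[
|x_{i,a}-\xi_{i,a}|\le n^{O(K)}\sqrt\delta.
\]
For large $C_2$ this is less than $1/4$, so $\xi_{i,a}$ is the node of an address $A_{i,a}$ in slot $a$.

Let $\bar X_{i,a}=\xi_{i,a}/c_{i,a}(\zeta)$. For $j\le m$ we have $\norm{c_{i,a}^{-j}}_1\le n^{O(1)}$, because we keep only $\zeta$-degrees up to two. Also $|x_{i,a}^j-\xi_{i,a}^j|\le m(r+1)^m|x_{i,a}-\xi_{i,a}|$. Thus
\begin{equation}\label{eq:snapped}
\Bigl\|\sum_{i\in I,\,a}\bar X_{i,a}^j-\sum_oX_o^j\Bigr\|_1\le n^{O(K)}\sqrt\delta\qquad(m_0\le j\le m).
\end{equation}

\emph{Step 4: isolating a clump.} Fix an address $A$ with node $\xi$, and fix $d\in\{0,1,2\}$. The polynomial
\[
p_{\xi,d}(x)=\Bigl(\frac x\xi\Bigr)^{m_0}(x-\xi)^d\prod_{\xi'\ne\xi}\Bigl(\frac{x-\xi'}{\xi-\xi'}\Bigr)^3
\]
has monomials with degrees in $[m_0,m]$, and $\norm{p_{\xi,d}}_1\le n^{O(K)}$. Consider a series $X=\xi'/c(\zeta)$, where $\xi'$ is a node, $c(0)=1$, and $c$ has linear part $\lambda(\zeta)$. Then $X-\xi'$ equals $-\xi'\lambda$ plus terms of higher degree. If $\xi'\ne\xi$, then $p_{\xi,d}(X)$ has no terms of degree at most two. If $\xi'=\xi$, then its homogeneous part of degree $d$ is $(-\xi\lambda)^d$.

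Combine the bounds \eqref{eq:snapped} using the coefficients of $p_{\xi,d}$, and take the part of degree $d$. With $\lambda_{i,a}$ and $\lambda_o$ denoting the linear parts of $c_{i,a}$ and $c_o$, we get
\[
\Bigl\|\sum_{(i,a):A_{i,a}=A}\lambda_{i,a}^d-\sum_{o\text{ at }A}\lambda_o^d\Bigr\|_1\le n^{O(K)}\sqrt\delta.
\]
The coefficients of $\lambda^d$ are the monomials of degree $d$ in the coefficients of $\lambda$, up to factors of $2$. By \eqref{eq:G} and \eqref{eq:ytilde}, one affine map with coefficients of size $n^{O(K)}$ takes each $\lambda_o$ at $A$ to $y_o$ and each $\lambda_{i,a}$ at $A$ to $\tilde y_{i,a}$. So condition (ii) for a pseudo-grouping holds with $\gamma=n^{O(K)}\sqrt\delta$. Condition (i) holds by \eqref{eq:zerosum}. Finally $\sqrt\delta=n^{-C_2K/2}$, so $\gamma\le Y^{-8}$ for large $C_2$.
\end{proof}

\subsection{From many variables to one}\label{sec:univariate}

From now on, implied constants may depend on $k$. Let $k\ge k_0=2^{24}+1$ and $s=\lfloor(k-1)/r\rfloor$. Then $s\ge2^{21}=r\cdot4^{h+1}$, and
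\begin{equation}\label{eq:s}
rs\le k-1<rs+r.
\end{equation}
Define
\begin{equation}\label{eq:params2}
\tau=n^{-2},\qquad\eta=\delta\,\tau^{s(m+1)+1},\qquad\eps=\eta^7=2^{-\Theta(\sqrt n\log n)}.
\end{equation}
Let $\pi$ be the substitution $w\mapsto z^s$, $\zeta_l\mapsto\eta^2z^{r4^l}$. Thus
\[
\pi(w^j\zeta^\alpha)=\eta^{2|\alpha|}z^{js+\kappa(\alpha)},\qquad\kappa(\alpha)=r\sum_{l=0}^h\alpha_l4^l.
\]
For $|\alpha|\le3$ the numbers $\kappa(\alpha)$ are distinct and smaller than $s$. So the exponents $js+\kappa(\alpha)$ with $j\ge0$ and $|\alpha|\le3$ are all distinct. Let $\mathcal E$ be the set of these exponents. Put
\begin{equation}\label{eq:g}
g_o=\pi G_o+\eta^7J,\qquad J=z+z^2+\dots+z^{s-1},\qquad f=\prod_og_o.
\end{equation}
The term $\eta^7J$ is small compared with the terms of $\zeta$-degree three, and large compared with those of $\zeta$-degree four. If $f$ has nonnegative coefficients, let $P$ be the distribution with generating function $f(\tau z)/f(\tau)$.

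\begin{lemma}[Completeness]\label{lem:complete}
If the item system has a grouping, then $f$ has nonnegative coefficients and $P\in\calS_{n,k}$.
\end{lemma}

\begin{proof}
Let $o_1,\dots,o_r$ be a group. By Lemma~\ref{lem:positive}, $\Gamma=(\prod_aG_{o_a})^{\le3}$ is admissible. The polynomial $g=\prod_ag_{o_a}$ has degree $rs\le k-1$. Since $\pi G_o=1+x_oz^s+O(\eta^2)$,
\[
g=\pi\Gamma+\eta^7J\sum_a\prod_{b\ne a}(1+x_{o_b}z^s)+O(\eta^8).
\]
The first two terms have nonnegative coefficients. At the exponents $0,s,\dots,rs$, the first has coefficient at least $1$. At every other exponent below $rs$, the second has coefficient at least $\eta^7$. So all coefficients of $g$ are positive, and $g(\tau z)/g(\tau)$ is the generating function of a distribution on $\{0,\dots,k-1\}$. Multiplying over the $n$ groups proves the lemma.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Suppose that $f$ has nonnegative coefficients and that $\TV(P,Q)\le\eps$ for some $k$-SIIRV $Q$ of any order $n'$. Then an approximate factorization exists.
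\end{lemma}

\begin{proof}
Give $z$, $w$ and $\zeta_l$ the weights $\tau$, $\tau^s$ and $\tau^{r4^l}$, and let $\norm\cdot$ be the weighted norm of Fact~\ref{fact:log}. For every series $u$ in $(w,\zeta)$ of finite norm,
\begin{equation}\label{eq:pi}
\norm{\pi u}\le\norm u,\qquad\norm{\pi u-\pi u^{\le3}}\le\eta^8\norm u,\qquad\norm{\pi u^{\le3}}\ge\eta^6\norm{u^{\le3}}.
\end{equation}
The last inequality uses the distinctness of the exponents.

Each of the $rn$ factors $G_o$ and $g_o$ is within $O(\tau)$ of $1$. Hence $\norm{F-1}$ and $\norm{f-1}$ are $O(1/n)$. Replacing one factor at a time gives $\norm{f-\pi F}=O(n\eta^7)$. Also $P(0)=1/f(\tau)\ge2/3$, so $Q(0)\ge1/2$.

Let $Z_1,\dots,Z_{n'}$ be the summands of $Q$. Each takes the value $0$ with positive probability, so we can define
\[
u_i(z)=\frac{\mathbb E[(z/\tau)^{Z_i}]}{\Pr[Z_i=0]},\qquad U=\prod_iu_i.
\]
The $u_i$ have nonnegative coefficients, constant term $1$ and degree at most $k-1$. We have $\norm{U-f}=\sum_j|Q(j)/Q(0)-P(j)/P(0)|=O(\eps)$. With \eqref{eq:pi}, this gives
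\begin{equation}\label{eq:U}
\norm{U-\pi F}=O(n\eta^7),\qquad\norm{U-\pi F^{\le3}}=O(n\eta^7).
\end{equation}
By Fact~\ref{fact:dom}, we also have $\sum_i\norm{u_i-1}\le\norm{U-1}=O(1/n)$.

Let $\Gamma_i$ be the unique polynomial of $\zeta$-degree at most three such that $\pi\Gamma_i$ is the part of $u_i$ with exponents in $\mathcal E$. It has nonnegative coefficients and constant term $1$. Its monomials $w^j\zeta^\alpha$ satisfy $js+\kappa(\alpha)<rs+r$ by \eqref{eq:s}. This forces $j\le r$. If $\alpha\ne0$, then $\kappa(\alpha)\ge r$, which forces $j\le r-1$. So $\Gamma_i$ is admissible.

All exponents of $\pi F^{\le3}$ lie in $\mathcal E$. Apply Fact~\ref{fact:dom} and \eqref{eq:U}, first to the exponents outside $\mathcal E$ and then to the nonzero exponents in $\mathcal E$. We obtain
\[
\sum_i\norm{u_i-\pi\Gamma_i}=O(n\eta^7),\qquad
\sum_i\norm{\Gamma_i-1}\le\norm{F-1}+\eta^{-6}\,O(n\eta^7)=O(1/n).
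\]
Let $L=\sum_i\log\Gamma_i-\log F$. Fact~\ref{fact:log} gives $\norm L\le1$. Since $\pi$ commutes with logarithms,
\[
\pi L=\sum_i(\log\pi\Gamma_i-\log u_i)+(\log U-\log\pi F),
\]
and Fact~\ref{fact:log} gives $\norm{\pi L}=O(n\eta^7)$. By \eqref{eq:pi},
\[
\norm{L^{\le3}}\le\eta^{-6}\bigl(\norm{\pi L}+\eta^8\bigr)=O(n\eta).
\]
A monomial $w^j\zeta^\alpha$ with $j\le m$ and $|\alpha|\le3$ has weight at least $\tau^{s(m+1)}$. Its coefficient in $L$ therefore has absolute value $O(n\eta\,\tau^{-s(m+1)})=O(\delta/n)\le\delta$, which is \eqref{eq:approx}.
\end{proof}

\subsection{Combining the pieces}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Run Algorithm~\ref{alg:reduce}. It multiplies $rn$ polynomials of degree $s$ whose coefficients are rationals with $\poly(n)$ bits, so it takes polynomial time. The degree of $f$ is $nrs\le n(k-1)$.

If there is a perfect matching, then Lemma~\ref{lem:items} gives a grouping. By Lemma~\ref{lem:complete}, the algorithm outputs a distribution $P$, and $P\in\calS_{n,k}$. Conversely, suppose that the algorithm outputs $P$ and that some $k$-SIIRV is within $\eps$ of $P$. Lemma~\ref{lem:sound} gives an approximate factorization, Lemma~\ref{lem:decode} gives a $Y^{-8}$-pseudo-grouping, and Lemma~\ref{lem:items} gives a perfect matching.
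\end{proof}

\subsection{Validation}

To obtain a decision procedure from a learner, it remains to check the learner's output.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a proper learner has the stated running time. Given a 3DM instance, compute $P$ and $\eps$ by Theorem~\ref{thm:reduction}, unless the reduction already answers. Since $\log(1/\eps)=\Theta(\sqrt n\log n)$, the learner's time bound at accuracy $\eps/2$ is $t=\poly(n)\,2^{O(cn)}$. Run it for at most $t$ steps. We know $P$ exactly, so we can supply its mass function. We can also supply $t$ samples in time $\poly(n,t)$, up to a total variation error of $2^{-n}$.

Reject if the learner does not output a $k$-SIIRV $Q$. Otherwise estimate
\[
\TV(P,Q)=\sum_{j=0}^{n(k-1)}\max\{P(j)-Q(j),0\}
\]
to within $\eps/4$, and accept if the estimate is at most $3\eps/4$. This takes time $\poly(n,t)$ even though multiplicities are in binary. Indeed, multiply the generating functions by repeated squaring, truncating at degree $n(k-1)$ and rounding down to $b$ bits. Errors in $\ell_1$ at most add under convolution of subprobability vectors, so the total error is $\poly(n)\,2^{O(t)-b}$.

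If there is a perfect matching, we accept with probability at least $2/3-o(1)$. If there is none, we never accept. The total time is $\poly(n)\,2^{O(cn)}$, which contradicts Lemma~\ref{lem:3dm} for small $c$. A tester, run on $P$ with parameter $\eps$, decides the instance directly and gives the same contradiction.
\end{proof}

\section{Storing a Matching Problem in \texorpdfstring{$O(\sqrt n)$}{O(sqrt(n))} Clumps}\label{sec:items}

Here we prove Lemma~\ref{lem:items}. The argument is combinatorial and does not involve generating functions.

\subsection{The items}

Each of $T,U_1,U_2,U_3$ has at most $n\le K^2$ members. Embed each of the four sets in $[K]\times[K]$, so that every triple and every element has a \emph{position} $(u,v)$, with row $u$ and column $v$. Let $B=K+1$ and $M=B^6$. Then $M>n$ and $Y=M^{K+1}$. For three positions, define
\[
\code(u_1,v_1,u_2,v_2,u_3,v_3)=\sum_{b=1}^3\bigl(u_bB^{2b-2}+v_bB^{2b-1}\bigr).
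\]
This map is injective and takes values in $[0,M)$. For $t\in T$, let $\code(t)$ be the code of the positions of its three elements.

Name six of the standard basis vectors of $\Z^8$ as $\be_0,\be_1,\be_2,\be_3,\be_\code,\be_\mix$. In the remaining two coordinates, let $\bd_1=(1,0)$, $\bd_2=(-1,1)$ and $\bd_3=(0,-1)$. Thus $\sum_b\phi_b\bd_b=0$ if and only if $\phi_1=\phi_2=\phi_3$.

Name the eight slots $\mathsf R_0,\mathsf C_0,\dots,\mathsf R_3,\mathsf C_3$. A triple $t$ at position $(u,v)$ contributes one item to each of $\mathsf R_0$ and $\mathsf C_0$. An element of $U_b$ at position $(u,v)$ has as many \emph{copies} as there are triples containing it. One copy has \emph{flag} $\phi=1$, and the others have flag $\phi=0$. Each copy contributes one item to each of $\mathsf R_b$ and $\mathsf C_b$. The items are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
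\hline
Source & Address & Vector\\
\hline
triple $t$ at $(u,v)$ & $(\mathsf R_0,u)$ & $-M^v\be_0-\code(t)\,M^v\be_\mix$\\
& $(\mathsf C_0,v)$ & $M^v\be_0+\code(t)\,(M^v\be_\mix-\be_\code)$\\
\hline
copy with flag $\phi$ of the & $(\mathsf R_b,u)$ & $uB^{2b-2}\be_\code-\phi M^v\be_b$\\
element of $U_b$ at $(u,v)$ & $(\mathsf C_b,v,\phi)$ & $vB^{2b-1}\be_\code+\phi M^v\be_b+\phi\,\bd_b$\\
\hline
\end{tabular}
\end{center}

We keep only the addresses that are used. Each slot has $n$ items and at most $2K$ addresses, and all entries are at most $Y$ in absolute value. The vectors also sum to zero. The terms in $\be_0,\dots,\be_3,\be_\mix$ cancel within each pair of items. The terms in $\be_\code$ cancel because each element has one copy for every triple containing it. The remaining terms sum to $\sum_b|U_b|\,\bd_b=0$. So this is an item system.

Suppose that there is a perfect matching. Give each triple $t$ one copy of each of its three elements: the copy with flag $1$ if $t$ is in the matching, and a copy with flag $0$ otherwise. We can do this so that every copy is used exactly once. The eight items of $t$ and its three copies have vectors summing to zero. This is a grouping.

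\subsection{Decoding a pseudo-grouping}

Let a $\gamma$-pseudo-grouping be given, with $\gamma=Y^{-8}$. Write the addresses of its $i$-th group as $(\mathsf R_b,u_b(i))$ for $0\le b\le3$, $(\mathsf C_0,v_0(i))$, and $(\mathsf C_b,v_b(i),\phi_b(i))$ for $1\le b\le3$. Let
\[
\chi(i)=\code\bigl(u_1(i),v_1(i),u_2(i),v_2(i),u_3(i),v_3(i)\bigr).
\]

\paragraph{Second moments enforce affine relations.}
Let $\psi$ be an affine function on $\R^8$ with $\norm\psi_1\le2Y$ that vanishes on all items at an address $A$. Expanding $\psi^2$ into monomials and using condition (ii) gives
\[
\sum_{(i,a):A_{i,a}=A}\psi(\tilde y_{i,a})^2\le4Y^2\gamma.
\]
So $|\psi(\tilde y_{i,a})|\le2Y^{-3}$ whenever $A_{i,a}=A$. Consequently, each vector $\tilde y$ of the pseudo-grouping satisfies the following relations up to an error of $2Y^{-3}$.
\begin{itemize}
\item At $(\mathsf C_b,v,\phi)$ with $b\ge1$, every coordinate is as in the table.
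\item At $(\mathsf R_b,u)$ with $b\ge1$, every coordinate except $\tilde y_b$ is as in the table.
\item At $(\mathsf R_0,u)$, every coordinate except $\tilde y_0$ and $\tilde y_\mix$ is zero.
\item At $(\mathsf C_0,v)$, we have $\tilde y_0=M^v$ and $\tilde y_\mix+M^v\tilde y_\code=0$, and the other five coordinates are zero.
\end{itemize}

\paragraph{Zero sums determine the other coordinates.}
Apply condition (i) to group $i$, one coordinate at a time. The last two coordinates show that the integers $\phi_1(i),\phi_2(i),\phi_3(i)$ are equal. Call their common value $\phi(i)$. The $\code$ coordinate shows that the vector in slot $\mathsf C_0$ has $\tilde y_\code=-\chi(i)+O(Y^{-3})$. That vector therefore has $\tilde y_\mix=\chi(i)M^{v_0(i)}+O(Y^{-2})$. The remaining coordinates now give, up to errors $O(Y^{-2})$,
\[
\tilde y_0=-M^{v_0(i)}\ \text{ and }\ \tilde y_\mix=-\chi(i)M^{v_0(i)}\ \text{ in slot }\mathsf R_0,
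\qquad
\tilde y_b=-\phi(i)M^{v_b(i)}\ \text{ in slot }\mathsf R_b\ \ (b\ge1).
\]

\paragraph{First moments recover the instance.}
Substitute these values into the first-moment conditions at the row addresses. Each resulting equation compares two integers and holds up to an error of $\gamma+O(nY^{-2})<1$. So it holds exactly. For every row $u$ and every $b\in\{1,2,3\}$, we get
\begin{align}
\sum_{i:\,u_0(i)=u}M^{v_0(i)}&=\sum_{v:\ T\text{ has a triple at }(u,v)}M^v,\label{eq:d1}\\
\sum_{i:\,u_0(i)=u}\chi(i)\,M^{v_0(i)}&=\sum_{v:\ T\text{ has a triple }t\text{ at }(u,v)}\code(t)\,M^v,\label{eq:d2}\\
\sum_{i:\,u_b(i)=u}\phi(i)\,M^{v_b(i)}&=\sum_{v:\ U_b\text{ has an element at }(u,v)}M^v.\label{eq:d3}
\end{align}
For a row that is not used as an address, both sides are empty sums.

There are only $n<M$ groups, so no carries occur in base $M$ in \eqref{eq:d1}. Comparing digits shows that $i\mapsto(u_0(i),v_0(i))$ is a bijection from the groups to the positions of the triples. Let $t(i)$ be the triple corresponding to $i$.

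Each power of $M$ now occurs at most once on each side of \eqref{eq:d2}, with a coefficient in $[0,M)$. Hence $\chi(i)=\code(t(i))$. By injectivity of the code, $(u_b(i),v_b(i))$ is the position of the $b$-th element of $t(i)$.

Finally, no carries occur in \eqref{eq:d3}. Its digits say that every element of $U_b$ lies in $t(i)$ for exactly one $i$ with $\phi(i)=1$. Thus $\{t(i):\phi(i)=1\}$ is a perfect matching. This proves Lemma~\ref{lem:items}.\qed

\section{Conclusion and Future Directions}

Under randomized ETH, properly learning $k$-SIIRVs takes time $(1/\eps)^{\widetilde\Theta(\log(1/\eps))}$, up to factors polynomial in $n$, for every sufficiently large fixed $k$. Improper learning takes time nearly linear in the sample size. The gap persists when the distribution is known exactly and the number of summands is unrestricted.

Our value of $k_0$ is very large, and we do not know the smallest $k$ for which the lower bound holds. By \cite{DKS16b}, it fails for $k=2$. It would also be interesting to close the $(\log\log(1/\eps))^2$ gap in the exponent and to determine the dependence on $k$. Finally, Lemma~\ref{lem:rigid} relies on the bound on the range of each summand. We leave open whether a $k$-SIIRV can be learned in polynomial time by a $k'$-SIIRV, for a suitable larger constant $k'$.

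\appendix

\section{Deferred Preliminaries}

\subsection{Proof of Lemma~\ref{lem:3dm}}\label{app:3dm}

We recall a reduction from 3SAT in which the number of triples is linear in the number of clauses. The gadgets are standard \cite{GJ79,DF86}.

For a variable $x$ with $d\ge1$ occurrences, indexed by $j\in\Z/d\Z$, create elements $a_j\in U_1$ and $b_j\in U_2$, and \emph{tips} $p_j^0,p_j^1\in U_3$. Add the triples $(a_j,b_j,p_j^0)$ and $(a_{j+1},b_j,p_j^1)$. There are exactly two ways to cover all the $a_j$ and $b_j$ by disjoint triples. One leaves all the tips $p_j^0$ free, and the other leaves all the tips $p_j^1$ free. We read these as $x=0$ and $x=1$.

For a clause $C$, create $a_C\in U_1$ and $b_C\in U_2$. Add the triple $(a_C,b_C,p_j^\beta)$ whenever $C$ contains the $j$-th occurrence of a variable $x$ and that literal is satisfied by $x=\beta$. The formula is satisfiable if and only if some set of disjoint triples covers all elements other than tips.

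Now take three copies of this instance, shifting the roles of $U_1,U_2,U_3$ cyclically from one copy to the next. For each tip, add the triple formed by its three copies. The three parts now have equal size, and every element lies in a triple. Given a satisfying assignment, use the same triples in all three copies, and cover the free tips by the added triples. This is a perfect matching. Conversely, a perfect matching covers the non-tip elements of the first copy by disjoint triples of that copy, so it yields a satisfying assignment.

The sparsification lemma \cite{IPZ01} states that, for every $\theta>0$, a 3CNF formula on $v$ variables can be written in time $2^{\theta v}\poly(v)$ as a disjunction of at most $2^{\theta v}$ 3CNF formulas with $O_\theta(v)$ clauses each. Take $\theta=c_0/3$. Each resulting 3DM instance has at most $Cv$ triples, for a constant $C$. Suppose that 3DM could be decided with bounded error in time $O(2^{c_1n})$, where $c_1=c_0/(3C)$. Running this algorithm $O(v)$ times on each instance and taking majorities would decide 3SAT in time $2^{2c_0v/3}\poly(v)$, contradicting randomized ETH.\qed

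\end{document}
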